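# Monotone Descent of the Suboptimality Bound for Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Varaiya attached to each stationary strategy $u$ of a finite state Markov chain a bound $B(u)\ge J(u)-J^*$ on its excess average cost. We ask whether a strategy can be improved without making this bound worse on the way. Control sets are compact, each strategy has a single ergodic class, and randomization is allowed. We give three answers. First, from every strategy there is a continuous path along which $B$ falls to zero and $J$ never rises. Second, suppose that a fixed state is always reached in mean time at most $\tau$. Then $B$ can be halved monotonically, or brought to zero without exceeding its initial value, while the control distribution at each state travels a distance $O(\sqrt\tau)$, whatever the numbers of states and controls. Third, the order $\sqrt\tau$ is necessary, already with two controls per state and $O(\log\tau)$ states.

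## 1. Introduction

A finite state Markov chain $x_t$ is run under a stationary strategy $u$, at the average cost

$$J(u)=\lim_{T\to\infty}\frac1T\,E\sum_{t=0}^{T-1}k(x_t,u(x_t)). \tag{1.1}$$

Let $J^*$ be the least such cost. Varaiya [1, Lemma 4.1] bounds $J(u)-J^*$ by solving the linear equations that evaluate $u$ and then minimizing once at each state. We call this bound $B(u)$. It is the largest Bellman residual of $u$, and it can be computed by anyone who is given the model and the strategy. Bounds of this kind go back to Odoni [3] and Hastings [4].

The algorithm of [1] also comes with a monotonically decreasing bound, but that bound belongs to a dual variable which the algorithm carries along. The number $B(u)$ of the strategies it generates can increase by an arbitrarily large factor, and the same is true of Howard's method [2]; see Theorem 5.1. So one may ask whether $B$ itself can always be decreased monotonically, and how far the strategy must travel to do so.

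For the cost alone the answer is known. Mixing in a little of the greedy strategy improves it [5], and the discounted cost has no suboptimal stationary points [6]. Interpolating between occupation measures gives a monotone path to the optimum [7, Theorem 66], along which each control distribution traverses a single line segment. Geist, Piot and Pietquin [8] consider a weighted sum of the residuals as an objective for policy search. We have found no earlier treatment of monotone paths for the residuals, or of their length.

Our first result is that monotone paths for $B$ always exist when randomization is allowed, and that the sets $\{B\le\beta\}$, $\beta>0$, are contractible. With finitely many controls, all the residuals can be decreased together. The second and main result bounds the distance travelled by a constant times the square root of the mean recurrence time. The third shows that the square root is sharp. In particular the shortest path can be exponentially long in the number of states, in contrast with the case of the cost.

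The paths are built by solving auxiliary control problems, and we do not claim a faster method of finding an optimum. The two proofs that estimate lengths from above are placed in the Appendix.

## 2. Problem Formulation

The states are $1,\dots,s$. The controls at state $i$ form a compact metric space $U(i)$, on which the transition probabilities $p_{ij}(a)$ and the cost $k(i,a)$ are continuous. A *strategy* $u$ assigns to each $i$ a probability measure $u(i)$ on $U(i)$. It is *pure* if these are point masses. The strategies form a convex set $\mathcal U$. Averaging gives the transition matrix $P(u)$ and the cost vector $k(u)$, and we put $Q(u)=P(u)-I$. As in [1], we make the following standing assumption.

**Ergodicity Assumption.** Under every pure strategy the chain has a single ergodic class.

The same then holds for every $u\in\mathcal U$, because two disjoint sets closed under $u$ would be closed under a suitable pure strategy. Let $\pi(u)$ be the invariant distribution. Write $\mathbf 1=(1,\dots,1)'$ and

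$$H(c,u)=Q(u)c+k(u),\qquad h_i(c)=\min_{a\in U(i)}H_i(c,a).$$

The linear system

$$\gamma\mathbf 1=H(c,u),\qquad c_s=0 \tag{2.1}$$

has exactly one solution, and $\gamma=J(u)$ [1, Lemma 3.1]. We call this solution $(J(u),c(u))$ the *evaluation* of $u$. The *residuals* and the *bound* of $u$ are

$$b_i(u)=J(u)-h_i(c(u))\ge0,\qquad B(u)=\max_i b_i(u). \tag{2.2}$$

Since $J^*\ge\min_ih_i(c)$ for every $c$ [1, Theorem 4.1], we have $J(u)-J^*\le B(u)$.

Two simple facts will be used often. The pairs $(P(u),k(u))$ form a compact set on which the solution of (2.1) is continuous, so the evaluations form a compact set. Also, the strategies with a given evaluation form a convex set, on which $J$ and all the $b_i$ are constant.

Probability measures are compared in total variation, normalized so that distances are at most 1. A *path* is a continuous curve $u_t$ in $\mathcal U$. Its *length at state $i$* is the length of the curve $u_t(i)$.

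**Lemma 2.1.** The equations $\gamma\mathbf 1=h(c)$, $c_s=0$ have exactly one solution, and $\gamma=J^*$.

*Proof.* Existence, and the equality $\gamma=J^*$ for every solution, are Theorems 3.2 and 3.1 of [1]. For uniqueness we use the splicing argument of [1, Lemma 5.2]. Let $c,c'$ be solutions, with minimizing pure strategies $v,v'$, and let $d=c-c'$. Then $Q(v)d\le0\le Q(v')d$. Hence the set where $d$ is least is closed under $v$, and the set where $d$ is greatest is closed under $v'$. If $d$ is not constant, using $v$ on the first set and $v'$ on the second gives two ergodic classes. □

An *auxiliary problem* is a control problem on the same states, with compact control sets and continuous data, each of whose pure strategies has transition matrix $P(u)$ for some $u\in\mathcal U$. Lemma 2.1 applies to every auxiliary problem.

Discounted problems are included in this setting. Given transition matrices $\tilde P(u)$, a discount factor $\alpha<1$ and a probability row vector $\nu$, put

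$$P(u)=\alpha\tilde P(u)+(1-\alpha)\mathbf 1\nu. \tag{2.3}$$

Let $V=k(u)+\alpha\tilde P(u)V$ be the discounted cost of $u$. Substitution in (2.1) shows that $c(u)=V-V_s\mathbf 1$ and

$$b_i(u)=V_i-\min_a\,[k(i,a)+\alpha\tilde P_i(a)V]. \tag{2.4}$$

## 3. Monotone Paths

Fix $u\in\mathcal U$ and *tolls* $\beta_i\ge0$. Consider the auxiliary problem in which, at state $i$, one may follow $u(i)$ or else pay an extra $\beta_i$ and use any control in $U(i)$. Its optimality equation is

$$\gamma=\min\{H_i(c,u),\ h_i(c)+\beta_i\},\quad i=1,\dots,s,\qquad c_s=0. \tag{3.1}$$

This is the "lazy" decision process of Jacq et al. [9], who also identify the toll above which it is optimal to follow $u$. It is close to Whittle's subsidy problem [10]. We shall not use its optimal strategy. Instead we use the fact that the solution of (3.1) is the evaluation of a randomized strategy in the *original* problem.

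**Lemma 3.1.** (i) The solution $(\gamma,c)$ of (3.1) is unique and continuous in $(u,\beta)$. If $\beta_i\ge b_i(u)$ for all $i$, it is the evaluation of $u$.

(ii) $\gamma$ is concave and nondecreasing in $\beta$, and equals $J^*$ at $\beta=0$.

(iii) $(\gamma,c)$ is the evaluation of some strategy $v$, and every such $v$ has $b_i(v)\le\beta_i$.

(iv) If all the tolls equal one number $\beta\le B(u)$, then $B(v)=\beta$.

*Proof.* Lemma 2.1 gives a unique solution and shows that $\gamma$ is the least cost in the toll problem. The cost of each strategy of that problem is affine and nondecreasing in $\beta$, which proves (ii).

Since $h_i(c)\le\gamma\le H_i(c,u)$, some mixture $v(i)$ of $u(i)$ and a minimizing control has $H_i(c,v)=\gamma$. Then $b_i(v)=\gamma-h_i(c)\le\beta_i$, which proves (iii).

In particular the solutions stay in a compact set, so uniqueness implies continuity. The rest of (i) follows by substitution.

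Finally, if $B(v)<\beta$ then (3.1) gives $H(c,u)=\gamma\mathbf 1$. Thus $u$ and $v$ have the same evaluation and $B(u)<\beta$. This proves (iv). □

We need some freedom in choosing $v$. Let all the tolls equal $\beta>0$. Let $w(i)$ be any randomized control for which the number $z_i$ below is positive, and put

$$y_i=[H_i(c,u)-h_i(c)-\beta]^+,\qquad z_i=h_i(c)+\beta-H_i(c,w),$$

$$v(i)=(1-\theta_i)u(i)+\theta_iw(i),\qquad \theta_i=\frac{y_i}{y_i+z_i}. \tag{3.2}$$

Then $v$ has evaluation $(\gamma,c)$. Indeed $y_i=H_i(c,u)-\gamma$ by (3.1). If $y_i=0$ then $v(i)=u(i)$. Otherwise $z_i=\gamma-H_i(c,w)$, and so $H_i(c,v)-\gamma=(1-\theta_i)y_i-\theta_iz_i=0$.

**Theorem 3.1.** There is a continuous map $\Phi:\mathcal U\times(0,\infty)\to\mathcal U$ such that

(i) $\Phi(u,\beta)=u$ for $\beta\ge B(u)$;

(ii) $B(\Phi(u,\beta))=\beta$ for $\beta\le B(u)$;

(iii) $J(\Phi(u,\beta))$ is concave and nondecreasing in $\beta$, and tends to $J^*$ as $\beta\to0$.

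*Proof.* Fix a probability measure with full support on each $U(i)$. Let $w(i)$ have density with respect to it proportional to $[h_i(c)+\beta/2-H_i(c,a)]^+$. This function of $a$ is continuous and not identically zero. So $w(i)$ is well defined and continuous in $(c,\beta)$, and $z_i\ge\beta/2$. Define $\Phi(u,\beta)$ by (3.2). If $\beta\ge B(u)$, every $y_i$ vanishes. The remaining assertions follow from Lemma 3.1. □

**Corollary 3.1.** At every local minimum of $B$ on $\mathcal U$ we have $B=0$. For $\beta>0$ the set $\{B\le\beta\}$ is contractible.

*Proof.* The first assertion follows from (i) and (ii). For the second, $\Phi(\cdot,\beta)$ is a retraction of the convex set $\mathcal U$ onto $\{B\le\beta\}$. □

Along this path an individual residual may rise. When the control sets are finite, that too can be avoided. The next result therefore covers every nondecreasing function of the residuals, including the objective of [8].

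**Theorem 3.2.** Suppose each $U(i)$ is finite. From every strategy there is a path to a strategy with $B=0$ along which $J,b_1,\dots,b_s$ are all nonincreasing.

*Proof.* For pure strategies $v,w$, define a *cell* as the set of $e=(\gamma,c)$ with

$$c_s=0,\qquad h(c)=H(c,v)\le\gamma\mathbf 1\le H(c,w).$$

The cells are finitely many closed convex sets, and their union is the set of evaluations. The map $\psi(e)=(\gamma,\gamma\mathbf 1-h(c))$ lists the cost and the residuals, and it is affine on each cell.

Call $e\to e'$ a *step* if both points lie in one cell and $\psi(e')\le\psi(e)$. A chain of steps that uses a cell twice can be shortened. Hence the set of points reachable from the initial evaluation is compact. Let $e$ minimize the sum of the residuals on this set, and let $u$ have evaluation $e$.

Suppose $B(u)>0$. Let $e_\lambda$ solve (3.1) with $\beta_i=\lambda b_i(u)$, where $\lambda<1$. By Lemma 3.1, $e_\lambda$ is an evaluation, $\psi(e_\lambda)\le\psi(e)$, the sum of the residuals is smaller, and $e_\lambda\to e$ as $\lambda\to1$. For $\lambda$ near 1, any cell containing $e_\lambda$ also contains $e$. Then $e\to e_\lambda$ is a step, a contradiction. So $B(u)=0$.

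It remains to turn the chain of steps into a path. Along the segment of a step, mix $v(i)$ and $w(i)$, giving $w(i)$ the weight

$$\frac{\gamma-H_i(c,v)}{H_i(c,w)-H_i(c,v)}.$$

If the denominator vanishes identically, use weight 0. Otherwise the weight is a ratio of affine functions with values in $[0,1]$ on the open segment, and it extends continuously to the ends. Finally, join the initial strategy and the consecutive pieces by segments of strategies with a common evaluation. □

## 4. Upper Bounds on Length

In this section we add the classical condition of bounded mean recurrence time [11]. Let $T$ be the first time $t\ge1$ at which $x_t=s$.

**Recurrence Condition.** $E_iT\le\tau$ for every initial state $i$ and every $u\in\mathcal U$.

Any state may play the role of $s$, after relabelling. A discounted problem satisfies the condition with $\tau=1/(1-\alpha)$: take $\nu$ in (2.3) to be the point mass at $s$.

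A change of the toll by $\delta$ can move $c$ by about $\tau\delta$. This suggests that halving $B$ requires a length of order $\tau$. The following concavity property reduces the order to $\sqrt\tau$.

**Lemma 4.1.** Assume the Recurrence Condition. Consider an auxiliary problem whose costs depend on a real parameter $t$. Suppose each cost is concave in $t$, with slopes in $[\lambda,\lambda']$. Let $(\gamma(t),c(t))$ solve its optimality equation. Then each component of

$$\tilde c(t)=c(t)+\tau\gamma(t)\mathbf 1$$

is concave, with slopes in $[\tau\lambda,\tau\lambda']$.

*Proof.* Let $\sigma$ range over the pure strategies of the auxiliary problem, and let $k_t(\sigma)$ be the cost vector. The function $\gamma(t)=\min_\sigma\pi(\sigma)k_t(\sigma)$ is concave with slopes in $[\lambda,\lambda']$.

For every $\sigma$ we have $\gamma\mathbf 1+c\le P(\sigma)c+k_t(\sigma)$, with equality for a minimizer. Summing along the chain up to time $T$, and using $c_s=0$, gives

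$$\tilde c_i(t)=\min_\sigma\Big\{E_i^\sigma\sum_{n<T}k_t(x_n,\sigma(x_n))+(\tau-E_i^\sigma T)\,\gamma(t)\Big\}.$$

For each $\sigma$ the expression in braces is a combination of concave functions with slopes in $[\lambda,\lambda']$. The weights are nonnegative, do not depend on $t$, and sum to $\tau$. The result follows. □

A concave function on a unit interval, with slopes in a range of size $\tau$, is within a constant of its tangents on $O(\sqrt\tau)$ pieces; see for example [12]. In the Appendix we show that a bounded amount of motion suffices on each piece. This gives the next two results.

**Theorem 4.1.** Assume the Recurrence Condition, and let $0\le\varepsilon<B(u)$. There is a path from $u$ to a strategy with $B=\varepsilon$, along which $B$ and $J$ are nonincreasing, whose length at every state is at most

$$5+10\min\Big\{\sqrt{\tau\ln(B(u)/\varepsilon)},\ 2\tau\Big\}.$$

In particular, with $\varepsilon=0$ an optimal strategy is reached along a path of finite length.

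*Proof.* See the Appendix. □

We do not know whether the logarithm is needed for monotone paths. It can be removed if we ask only that the bound never exceed its initial value.

**Theorem 4.2.** Assume the Recurrence Condition. Let $u\in\mathcal U$ and $B(u^*)=0$. There is a path from $u$ to $u^*$, along which $B\le B(u)$, whose length at every state is at most $100\sqrt\tau$.

*Proof.* See the Appendix. □

## 5. Lower Bounds on Length

We now show that the order $\sqrt\tau$ is attained. Take $\varepsilon=B(u)/2$ in Theorem 4.1 and $M=1$ below to compare. The example folds an interval repeatedly with a tent map. Similar folding is familiar from parametric linear programming [13] and from lower bounds for neural networks [14].

**Theorem 5.1.** Let $n\ge1$ and $M\ge1$. There is a chain with $2n+2$ states, at most two controls per state, and all transition probabilities positive, which satisfies the Recurrence Condition with $\tau=16M4^n$. It has a pure strategy $u^0$ with $B(u^0)=1$ and the following properties.

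(i) Every path from $u^0$ to $\{B\le\frac12\}$ along which $B\le M$ has length at least
$$2^{n-2}=\tfrac1{16}\sqrt{\tau/M}$$
at some state. Every sequence of strategies from $u^0$ to $\{B\le\frac12\}$, which keeps $B\le M$ and changes one state at a time, makes at least $2^{n-1}$ changes.

(ii) Every sequence of pure strategies from $u^0$ to $\{B\le\frac12\}$, changing one state at a time, contains a strategy with $B\ge\tau/9$.

(iii) The first strategy generated from $u^0$ by Howard's method, or by the algorithm of [1] started at $c(u^0)$, has $B\ge\tau/3$.

*Proof.* Put $L=8M4^n$ and $\alpha=1-1/L$. Let $A_l=(L/4)(\alpha/4)^l$. The states are $X_l,Y_l$ for $0\le l\le n$. We use (2.3), with $\nu$ strictly positive and $\nu(Y_0)\ge\frac12$. Then $Y_0$ is always reached in mean time at most $2L=\tau$. The costs and the transitions $\tilde P$ are as follows.

- $X_0$ is absorbing. It has two controls, with costs 1 and 0.
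- $Y_0$ is absorbing, with cost $3/4$.
- For $l\ge1$, $X_l$ has cost $A_l$. Its two controls lead to $X_{l-1}$ and to $Y_{l-1}$.
- For $l\ge1$, $Y_l$ has cost 0. It leads to $X_{l-1}$ or $Y_{l-1}$, with probability $\frac12$ each.

Given a strategy, let $x$ be the probability of the costly control at $X_0$, and let $V$ be the discounted cost. Put $D_l=V(X_l)-V(Y_l)$, and write $b_l$ for the residual at $X_l$. The residuals at the $Y_l$ vanish. From (2.4),

$$b_0=x,\qquad D_0=A_0(4x-3),\qquad D_l=A_l-\frac\alpha2|D_{l-1}|+b_l, \tag{5.1}$$

$$b_l=\alpha|D_{l-1}|\,\omega_l\qquad(l\ge1), \tag{5.2}$$

where $\omega_l$ is the probability of the worse control at $X_l$.

Let $u^0$ have $x=1$ and use the better control at every other $X_l$. Then $B(u^0)=1$. By (5.1), $D_0=A_0$ and $D_l=-A_l$ for $l\ge1$, so there are no ties.

Let $W(\zeta)=1-2|\zeta|$, and let $W^l$ be its $l$th iterate. If $B\le M$, then (5.1) gives by induction

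$$|D_l-A_lW^l(4x-3)|\le2M. \tag{5.3}$$

At the points $x_j=1-j2^{-n}$, $0\le j\le2^{n-1}$, the function $W^{n-1}(4x-3)$ takes the values $\pm1$ alternately. Also $\alpha A_{n-1}=8M\alpha^n\ge7M$. So when $x=x_j$ we have $\alpha|D_{n-1}|\ge5M$, and the sign of $D_{n-1}$ alternates with $j$. By (5.2), $\omega_n\le1/5$ at these points. Thus the distributions at $X_n$ for consecutive values of $j$ are more than $\frac12$ apart.

A path as in (i) takes $x$ from 1 to at most $\frac12$, so its first visits to the $x_j$ occur in order. Its length at $X_n$ is therefore at least $2^{n-2}$.

Now consider a sequence as in (i). When only $x$ varies, $V$ is affine in $x$, so $B$ is convex in $x$ by (2.4). We may therefore insert strategies at the points $x_j$ and still have $B\le M$. Hence the distribution at $X_n$ changes at least $2^{n-1}$ times.

In (ii), some change takes $x$ from 1 to 0 and leaves the control at $X_1$ alone. It takes $D_0$ from $L/4$ to $-3L/4$. Before or after that change we have $b_1\ge\alpha L/4\ge\tau/9$.

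In (iii), both methods begin with the unique minimizer of $H(c(u^0),\cdot)$. This differs from $u^0$ only in having $x=0$, and so it has $b_1=3\alpha L/4\ge\tau/3$. □

The paths of Theorem 3.2 can be exponentially long even when $\tau$ is constant.

**Theorem 5.2.** For each $n\ge1$ there is a chain with $2n+2$ states, at most two controls per state, and $\tau=4$, and a strategy $u^0$ with $B(u^0)=1$, with the following property. Every path from $u^0$ to $\{B\le\frac12\}$ along which all the residuals are nonincreasing has length at least $2^{n-1}$ at some state.

*Proof.* Use the same construction with $L=2$. For $l\ge1$ the residuals $b_l$ start at zero and must stay there. So the left side of (5.3) is zero, and $\omega_n=0$ at each $x_j$. The distribution at $X_n$ thus alternates between the two point masses. □

## Appendix: Proofs of Theorems 4.1 and 4.2

We write $\operatorname{var}$ for the total variation of a real function over an interval.

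**Lemma A1.** Let $\Psi(m,\zeta_1,\zeta_2)$ take values in $[0,1]$. Suppose it is monotone in $m$, in the same direction for all $\zeta_1,\zeta_2$, and Lipschitz in $\zeta_j$ with constant $L_j$. If $m(t)$ is monotone, then

$$\operatorname{var}\Psi(m,\zeta_1,\zeta_2)\le1+2L_1\operatorname{var}\zeta_1+2L_2\operatorname{var}\zeta_2 .$$

*Proof.* Suppose the motion of $m$ tends to increase $\Psi$; the other case is symmetric. Over any partition, the decreases of $\Psi$ total at most $\sum_jL_j\operatorname{var}\zeta_j$. The increases exceed the decreases by at most 1. □

In particular, if $m$ is monotone and $\frac12\le Z\le1$, then

$$\operatorname{var}\frac{(m+\rho)^+}{Z+(m+\rho)^+}\le1+4\operatorname{var}\rho+\operatorname{var}Z. \tag{A1}$$

Let $\tilde c(t)$ be as in Lemma 4.1, and fix a state $i$. For a pure or randomized control $a$, put

$$f_a(t)=P_i(a)\tilde c(t)+k(i,a),\qquad g(t)=\min_{a\in U(i)}f_a(t).$$

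These functions are concave, with slopes in $[\tau\lambda,\tau\lambda']$. Moreover

$$H_i(c(t),a)-h_i(c(t))=f_a(t)-g(t). \tag{A2}$$

**Lemma A2.** At any $t_0$ other than the right end of the parameter interval, there is $a\in U(i)$ such that $f_a$ and $g$ have the same value and the same right derivative.

*Proof.* Take $t_n\downarrow t_0$ and minimizers $a_n$ at $t_n$, with $a_n\to a$. Then $f_a(t_0)=g(t_0)$, and

$$g(t_n)-g(t_0)\ge P_i(a_n)[\tilde c(t_n)-\tilde c(t_0)].$$

Dividing by $t_n-t_0$ gives $g'(t_0+)\ge f_a'(t_0+)$. The reverse inequality holds because $f_a\ge g$. □

Both proofs divide the parameter interval into pieces $[t_l,t_{l+1}]$, which depend on $i$. On a given piece, for a concave function $\phi$, let $R_\phi$ be its right tangent at $t_l$ minus $\phi$. This remainder is convex and nondecreasing, and vanishes at $t_l$. If $\mu$ is the measure $-\phi''$, then

$$R_\phi(t)\le\mu\big((t_l,t_{l+1})\big)\,(t-t_l). \tag{A3}$$

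In (3.2) we take for $w(i)$ the control $a$ that Lemma A2 provides at $t_l$. It satisfies

$$f_a-g=R_g-R_{f_a},\qquad 0\le R_{f_a}\le R_g. \tag{A4}$$

When $t$ reaches the end of a piece, we hold $t$ fixed and move along the segment from the old strategy to the new one. The two have the same evaluation, so $J$ and $B$ do not change. This adds at most 1 to the length at each state whose piece has ended, and nothing at the other states.

**Proof of Theorem 4.1.** Solve (3.1) with all tolls equal to $t$, for $\varepsilon\le t\le B(u)$. Lemma 4.1 applies with $[\lambda,\lambda']=[0,1]$. Put $f=f_{u(i)}$ and $\mu=-(f+g)''$. The mass of $\mu$ is at most $2\tau$.

Let $t_0=\varepsilon$. Let $t_{l+1}$ be the largest $t\le B(u)$ such that

$$\mu\big((t_l,t)\big)\,(1-t_l/t)\le\tfrac12 .$$

The left side is nondecreasing and left continuous in $t$, and tends to 0 as $t\downarrow t_l$. So $t_{l+1}$ exists and exceeds $t_l$.

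If $t_{l+1}<B(u)$, then $\mu_l=\mu((t_l,t_{l+1}])$ satisfies $\mu_l(1-t_l/t_{l+1})\ge\frac12$. Hence $\mu_l\ge\frac12$ and $\mu_l\ln(t_{l+1}/t_l)\ge\frac12$. Since $\sum\mu_l\le2\tau$, the first inequality allows at most $4\tau$ such pieces. By the Cauchy–Schwarz inequality, the second allows at most $2\sqrt{\tau\ln(B(u)/\varepsilon)}$. The total number of pieces is therefore at most

$$1+2\min\Big\{\sqrt{\tau\ln(B(u)/\varepsilon)},\ 2\tau\Big\}. \tag{A5}$$

On one piece, for $t>0$, each ratio $R_\phi(t)/t$ is nondecreasing. Indeed it is the product of the nonnegative nondecreasing functions $R_\phi(t)/(t-t_l)$ and $1-t_l/t$. By (A3), $(R_f+R_g)/t\le\frac12$. By (A2) and (A4), the quantities in (3.2) are $z_i=tZ$ and $y_i=t(m+\rho)^+$, where

$$Z=1-\frac{R_g-R_{f_a}}t,\qquad\rho=\frac{R_g-R_f}t,$$

and $m$ is an affine function divided by $t$. Thus $m$ is monotone, $\frac12\le Z\le1$, $\operatorname{var}Z\le1$ and $\operatorname{var}\rho\le\frac12$. By (A1), $\operatorname{var}\theta_i\le4$. With the segment at its end, each piece contributes at most 5 to the length at $i$, and (A5) gives the stated bound.

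Now let $t$ decrease from $B(u)$ to $\varepsilon$. The path starts at $u$, because all $y_i$ vanish at $t=B(u)$. By Lemma 3.1, along it $B=t$ and $J=\gamma(t)$, and both are nonincreasing. If $\varepsilon=0$, each $\theta_i$ has a limit as $t\to0$, since its variation is finite. The limiting strategy has $B=0$ by continuity. □

**Proof of Theorem 4.2.** If $B(u)=0$, then $u$ and $u^*$ have the same evaluation by Lemma 2.1, and a segment will do. Otherwise scale the costs so that $B(u)=1$.

For $-\frac12\le t\le1$, consider the following auxiliary problem. At state $i$ one may use any control in $U(i)$ at toll 1. Alternatively one may use $u^x(i)=(1-x)u(i)+xu^*(i)$, with $0\le x\le1$, at toll

$$\kappa_t(x)=x^2-2tx+(t^+)^2\ge0.$$

Let $(\gamma(t),c(t))$ solve its optimality equation. Subtracting $(t^+)^2$ from all tolls does not change $c(t)$, and makes the tolls concave in $t$ with slopes in $[-2,0]$. We take $\tilde c$ from Lemma 4.1 applied to these reduced tolls.

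The minimum of $xd+\kappa_t(x)$ over $x\in[0,1]$ vanishes at $d=0$. Its derivative in $d$ is the minimizer $\chi(t-d/2)$, where $\chi$ is the projection onto $[0,1]$. The minimum therefore equals $\xi d$, where

$$\xi(t,d)=\int_0^1\chi(t-rd/2)\,dr\in[0,1].$$

The function $\xi$ is nonincreasing in $d$. It is Lipschitz with constant $\frac14$ in $d$ and constant 1 in $t$.

At each state take $d=H_i(c,u^*)-H_i(c,u)$, and let $u^\xi$ be the resulting mixture. The optimality equation becomes

$$\gamma=\min\{H_i(c,u^\xi),\ h_i(c)+1\}.$$

This is (3.1) for the strategy $u^\xi$ and toll 1. Applying (3.2) with $u^\xi$ in place of $u$ gives a strategy with evaluation $(\gamma(t),c(t))$, and hence with $B\le1$.

At $t=-\frac12$ the evaluation of $u$ solves the optimality equation, because there $d\ge-1$ and $\kappa_t(x)=x^2+x$. Also $\xi=\theta_i=0$, so the path starts at $u$. At $t=1$ the evaluation of $u^*$ solves it, because $\kappa_1(1)=0$ and all tolls are nonnegative. A final segment then leads to $u^*$.

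To estimate the length at $i$, put $f_0=f_{u(i)}$, $f_1=f_{u^*(i)}$ and

$$f=\min_{0\le x\le1}\,[(1-x)f_0+xf_1+x^2-2tx].$$

Then $f$ is concave with slopes in $[-2\tau-2,0]$, and

$$d=f_1-f_0,\qquad H_i(c,u^\xi)-h_i(c)=f+(t^+)^2-g.$$

The measure $\mu=-(f_0+f_1+f+g)''$ has mass at most $8\tau+2\le10\tau$. Starting at $t_0=-\frac12$, choose maximal pieces with $\mu((t_l,t_{l+1}))(t_{l+1}-t_l)\le\frac12$. The Cauchy–Schwarz inequality shows, as before, that there are at most $1+\sqrt{30\tau}$ of them.

On each piece $R_{f_0}+R_{f_1}+R_f+R_g\le\frac12$, by (A3). Hence $z_i=1-R_g+R_{f_a}$ lies in $[\frac12,1]$ and has variation at most 1. Also $y_i=(m+\rho)^+$, where $m$ is affine and $\rho=(t^+)^2+R_g-R_f$ has variation at most $\frac32$. By (A1), $\operatorname{var}\theta_i\le8$.

Next, $d$ is an affine function plus $R_{f_0}-R_{f_1}$, which has variation at most $\frac12$. Since $\operatorname{var}t\le\frac32$, Lemma A1 gives $\operatorname{var}\xi\le5$.

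The length on the piece is at most $\operatorname{var}\theta_i+\operatorname{var}\xi$. With the segment at its end, each piece contributes at most 14. Since $\tau\ge1$, the total is at most $14(1+\sqrt{30\tau})\le100\sqrt\tau$. □
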